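# Optimal Regret for Every Variance Profile in Risk-averse Contextual Bandits with Linear Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-variance contextual bandit of Lin, Wang and Zhou (2022), with $K$ arms, $T$ rounds, risk tolerance $\rho$ and adversarial $d$-dimensional contexts. Their regret bound is $\tilde O((1+\rho+1/\rho)d^{3/2}\sqrt{KT})$. We determine how the optimal regret depends on the individual variances $\sigma_i^2$. Let $\tilde\sigma_i^2=\min\{\sigma_i^2,\sigma_{\min}^2+1/\rho\}$. Knowing only a kurtosis bound on the noise, our algorithm has high-probability regret
$$\tilde O\big(\sqrt{dT}\,\|\tilde\sigma\|_{(d)}+\rho\sqrt T\,\|\tilde\sigma\|_4^2\big)$$
plus a term polylogarithmic in $T$. Here $\|\cdot\|_{(d)}$ is an explicit norm, at most $\min\{\|\cdot\|_{4/3},\sqrt d\,\|\cdot\|_2\}$. For every vector of variance caps and every $\rho$, a lower bound matches this rate up to logarithmic factors at long horizons. When a riskless arm is present, greater risk aversion can make the optimal regret smaller.

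**Keywords:** multi-armed bandit, context, risk-averse, variance adaptivity, minimax regret

## 1 Introduction

In a contextual multi-armed bandit (MAB) problem, a decision maker repeatedly sees a feature vector for each of $K$ arms, pulls one arm, and observes only its reward. In the disjoint linear model, each arm has its own unknown coefficient vector. The arms might be portfolios, and the features might describe market conditions.

An investor also cares about risk. Lin, Wang and Zhou (2022) therefore score an arm by its mean minus $\rho$ times its variance. They assume that both the noise and its centered square are sub-Gaussian. For a variant of Thompson sampling and any $0<\epsilon<1/2$, they prove that with probability $1-\delta$ the regret is
$$O\Big(\big(1+\rho+\tfrac1\rho\big)\,d\ln T\ln\tfrac K\delta\sqrt{dKT^{1+2\epsilon}\ln\tfrac K\delta\cdot\tfrac1\epsilon}\Big).\tag{1}$$

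Unequal variances are the reason for this model, yet (1) charges every arm at the same noise level. We find the cost of each variance profile. Our algorithm lets every arm learn separately and coordinates the arms through a single price, so that noisy arms do not slow the learning of quiet ones.

### 1.1 Literature Review

Consider first risk-neutral linear bandits with one shared parameter in dimension $D$. Oblivious contexts permit regret $\tilde O(\sqrt{DT})$ (Chu et al., 2011). For adaptive contexts, the standard bounds are $\tilde O(D\sqrt T)$ (Abbasi-Yadkori et al., 2011) and $\tilde O(\sqrt{DKT})$ (Foster and Rakhlin, 2020).

The closest work is Jin (2026), who proves the rate $\tilde\Theta(K^{1/4}\sqrt{DT})$ for unit Gaussian noise, $K\le D$ and $T\ge D^2$. With $D=dK$, and setting aside the norm of the stacked parameter, his upper bound reads $K^{3/4}\sqrt{dT}$. His lower-bound instances are not disjoint. Separate confidence ellipsoids give $\tilde O(d\sqrt T\|\sigma\|_2)$ for Gaussian arms with known variances. Variance-dependent results such as Zhao et al. (2023), Jia et al. (2024) and He and Gu (2025) are stated through the total variance over rounds.

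Mean-variance bandits without contexts are studied by Sani et al. (2012) and Zhu and Tan (2020), and more general criteria by Chang (2026). Saux and Maillard (2023) treat contextual risk measures elicited by convex losses. We know of no published optimal rate in terms of the arms' variances for the present model, even at $\rho=0$.

Several of our tools are borrowed. From Jin (2026) we take repair sequences, the bonus that moves uncertainty to the pulled arm, and the plan of hiding one good action among indistinguishable ones. Our price is a Lagrange multiplier, as in Whittle (1988) and Audibert and Bubeck (2009). The weight update combines high-probability Exp4 (Auer et al., 2002; Beygelzimer et al., 2011) with an influence function in the style of Catoni (2012). We also use medians of blocks (Bubeck et al., 2013) and the down-weighting of high-leverage samples (Li and Sun, 2023).

### 1.2 Contributions and Outlines

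- We give an algorithm whose regret adapts to the whole unknown variance profile, under a weaker assumption than that behind (1). The bound has no factor $1/\rho$, and its leading risk term has no factor $d$.
- We prove a matching lower bound for every profile of variance caps. For $K\le d^2$, the cost of learning the means is governed by the $\ell_{4/3}$ norm of the truncated standard deviations.
- We identify the effect of risk aversion on the optimal rate. It adds a variance-learning term, and it truncates all variances at $\sigma_{\min}^2+1/\rho$.

The optimal algorithm is not Thompson sampling and does not run in polynomial time. Remark 2 gives a polynomial-time variant that also improves (1).

Section 2 states the model, Section 3 the algorithm, and Section 4 the bounds and their proofs. Section 5 evaluates the rate on examples, and Section 6 concludes.

## 2 Problem Setting

There are $K\ge2$ arms with unknown parameters $\mu_i\in\mathbb R^d$ and $\sigma_i\ge0$. In round $t$ an adversary reveals contexts $x_1(t),\dots,x_K(t)$. It may use the parameters, the entire past and its own randomness. The decision maker draws an arm $a(t)$ and observes
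$$r(t)=m_{a(t)}(t)+\eta(t),\qquad m_i(t)=x_i(t)^\top\mu_i .$$
Let $\mathcal F_{t-1}$ contain everything determined before $a(t)$ is drawn. Given $\mathcal F_{t-1}$ and $a(t)=i$, the noise $\eta(t)$ has mean zero and variance $\sigma_i^2$.

**Definition 1.** For $\rho\ge0$, let $\mathrm{MV}_i(t)=m_i(t)-\rho\sigma_i^2$. The regret of round $t$ is $\Delta(t)=\max_i\mathrm{MV}_i(t)-\mathrm{MV}_{a(t)}(t)$, and $\mathcal R(T)=\sum_{t\le T}\Delta(t)$.

We write $N_i(t)$ for the number of pulls of arm $i$ before round $t$, and $\|z\|_A^2=z^\top Az$. The letter $C$ denotes universal constants.

## 3 Pricing the Arms

The algorithm takes $T,\rho,\delta$ and two tail parameters $\chi\ge1$ and $R\ge0$, explained in Assumption 1. Set
$$L=\lceil\ln(16KT/\delta)\rceil,\qquad n_0=9000\lceil\chi^2\rceil dL^2,\qquad\beta=20L\sqrt d.$$

### 3.1 The Clearing Price

In each round, arm $i$ supplies a variance estimate $v_i$ and a finitely supported distribution $Q_i$ of *bids* in $[-1,1]$. The price and the arms' thresholds are
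$$u=\max\Big\{u':\sum_iQ_i\big([u'+\rho v_i,\infty)\big)\ge1\Big\},\qquad u_i=u+\rho v_i.$$
Since $\sum_iQ_i((u_i,\infty))<1$, there is $\vartheta\in(0,1]$ for which the numbers
$$p_i=Q_i((u_i,\infty))+\vartheta\,Q_i(\{u_i\})$$
sum to one. The arm $a(t)$ is drawn from $p$.

The *demand* of a bid is $1$, $\vartheta$ or $0$ according as it lies above, at or below $u_i$. Thus $p_i$ is the mean demand under $Q_i$. Define the *local regret*
$$\ell_i(t)=(m_i(t)-u_i)_+-\mathbf 1\{a(t)=i\}(m_i(t)-u_i).$$

**Proposition 1.**

(a) The threshold $u_i$ is at least the lowest bid of arm $i$. Also, $p_i>0$ if and only if its highest bid is at least $u_i$.

(b) If arm $i$ makes a single bid $y\ge m_i(t)$, then $\ell_i(t)=\mathbf 1\{a(t)=i\}(y-m_i(t))$.

(c) If $v_i\le\sigma_i^2$ for all $i$, then $\Delta(t)\le\sum_i\ell_i(t)+\rho(\sigma_{a(t)}^2-v_{a(t)})$.

The proof is in Appendix A. By part (c), each arm only needs to do well against its own thresholds.

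### 3.2 Variance Estimation

While $N_i(t)<n_0$, arm $i$ is in *warm-up*: it bids $1$ and reports $v_i=0$. For $n=n_0,2n_0,4n_0,\dots$, its *epoch $n$* consists of the rounds with $n\le N_i(t)<2n$. An epoch contains at most $n$ pulls of the arm, but may last up to $T$ rounds.

At the start of epoch $n$, split the arm's $n$ observations into $3L$ consecutive blocks of size $n'=n/(3L)$. For each block compute
$$\frac1{n'}\min_\theta\Big\{\sum_{\text{block}}(r-x^\top\theta)^2+\|\theta\|^2\Big\},\tag{2}$$
which is the estimator of Lin, Wang and Zhou. Let $\hat\sigma^2$ be a median of these values. Put
$$\varepsilon_n=7\chi\sqrt{L/n}+48dL^2/n\le\tfrac1{12},\qquad\varepsilon_n'=48L/n.$$
Throughout the epoch, the arm uses
$$\bar\nu^2=2(\hat\sigma^2+R^2+\varepsilon_n'),\qquad v_i=\hat\sigma^2-\varepsilon_n\bar\nu^2-\varepsilon_n'.$$

### 3.3 Bids for the Disjoint Model

Fix an arm and an epoch $n$. We drop the arm index from $x$, $m$, $\mu$ and $p$. Let
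$$\kappa_n=(T/n)^{1/4}\ge1,\qquad M=\lfloor36dL/\kappa_n^2\rfloor,\qquad\varphi(z)=z+\sqrt{1+z^2}.$$
The arm keeps a matrix $A$ and a vector $b$, and writes $s=s(t)=\|x(t)\|_{A^{-1}}$ for the width in round $t$. A *repair sequence* $\omega\in\mathbb Z^T$ with step $\kappa$ defines the estimate
$$\theta^{\omega,\kappa}(t)=A^{-1}\Big(b+\kappa\bar\nu\sum_{t'\le t}\omega(t')\frac{x(t')}{s(t')}\Big).$$
The sum runs over rounds of the epoch with $x(t')\neq0$. Let $\Omega=\{\omega:\|\omega\|_1\le M\}$, so that $|\Omega|\le(2T+1)^M\le e^{ML}$.

**Algorithm 1 (mean-variance pricing; one arm, one epoch).** Start from $A=\bar\nu^2I$, $b=0$ and weights $w_\omega=1$ for $\omega\in\Omega$. In each round:

1. Let $\hat m$ be the projection of $x^\top A^{-1}b$ on $[-1,1]$.
2. Bid by the first rule that applies.
   - (i) If $s>1/\beta$, bid $1$.
   - (ii) If $\kappa_n\ge\sqrt d$, bid $\min\{1,\hat m+\beta\bar\nu s\}$.
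   - (iii) Otherwise, each $\omega\in\Omega$ bids the projection of $x^\top\theta^{\omega,\kappa_n}+\kappa_n\bar\nu s$ on $[\hat m-\bar\nu,\hat m+\bar\nu]\cap[-1,1]$. Its mass is proportional to $w_\omega$.
3. Receive $u_i$, $p$ and $I_t=\mathbf 1\{a(t)=i\}$ from Section 3.1.
4. If rule (iii) was used and $p>0$, let $z_\omega$ be the demand of $\omega$'s bid. Multiply $w_\omega$ by $1-z_\omega+z_\omega W$, where
$$W=\Big(1+\frac{h^2}p\Big)\varphi\Big(\frac{hI_ty}p\Big),\qquad y=\frac{r(t)-u_i+2\kappa_n\bar\nu s}{5\bar\nu},\qquad h=\min\Big\{\frac12,\sqrt{\frac{ML}T}\Big\}.$$
5. If $I_t=1$ and $x\ne0$, put $\bar s=\min\{s,1/\beta\}$ and $\alpha=\bar s/s$. Let $\bar r$ be the projection of $r(t)$ on the interval $\hat m\pm2\bar\nu/(\alpha\bar s)$. Add $\alpha^2xx^\top$ to $A$ and $\alpha^2\bar r x$ to $b$.

## 4 Regret Analysis

**Assumption 1.** We have $\|x_i(t)\|\le1$ and $\|\mu_i\|\le1$. With $\nu_i^2=\sigma_i^2+R^2$,
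$$\mathbb E[\eta(t)^4\mid\mathcal F_{t-1},a(t)=i]\le\chi^2\nu_i^4.$$

For $R=0$ this is a kurtosis bound, and $\nu=\sigma$. It holds with $\chi^2=3$ for Gaussian noise of any variance. Any $R$-sub-Gaussian noise satisfies it with $\chi=4$, so it is weaker than the assumption behind (1).

**Definition 2.** For $c\in[0,\infty)^K$, and with $1/0=\infty$, let
$$\tilde c_i=\min\{c_i^2,\ c_{\min}^2+1/\rho\}^{1/2},\qquad\|c\|_{(d)}=\max_{q\ge0,\ \sum q_i=1}\ \sum_ic_i\min\{q_i^{1/4},\sqrt{dq_i}\}.$$
The *rate* of $c$ is
$$\Psi(c)=\sqrt{dT}\,\|\tilde c\|_{(d)}+\rho\sqrt T\,\|\tilde c\|_4^2.$$

Hölder's inequality gives $\|c\|_{(d)}\le\min\{\|c\|_{4/3},\sqrt d\|c\|_2\}$. If $K\le d^2$, averaging $q$ with the uniform distribution shows that $\|c\|_{(d)}\ge\|c\|_{4/3}/\sqrt2$.

**Theorem 1.** Under Assumption 1, for any $0<\delta<1$, with probability at least $1-\delta$ the algorithm of Section 3 satisfies
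$$\mathcal R(T)\le C\Big[L^{3/2}\sqrt{dT}\,\|\tilde\nu\|_{(d)}+\chi\rho\sqrt{LT}\,\|\tilde\nu\|_4^2+\chi^2L^4d(d+\rho)\sum_i(1+\nu_i^2)\Big].$$

Let $\mathcal P(c)$ be the class of instances that satisfy Assumption 1 with $\chi=3$ and $R=0$, and have $\sigma_i\le c_i$ for all $i$. An instance specifies the parameters, the noise and the adversary.

**Theorem 2.** Let $c\in[0,\infty)^K$, $\rho\ge0$ and $T\ge d^2K\max\{1,\max_i\tilde c_i^2\}$. For every policy there is an instance in $\mathcal P(c)$, with bounded rewards, on which
$$\mathbb E\,\mathcal R(T)\ge\frac{\Psi(c)}{C\ln(2K)}.$$

**Remark 1.** On $\mathcal P(c)$ we have $\tilde\nu\le\tilde c$ coordinatewise. Take $\delta=1/(2T)$, and let $T$ be as in Theorem 2 and large enough that $\Psi(c)\ge d(d+\rho)\sum_i(1+c_i^2)$. The minimax expected regret over $\mathcal P(c)$ is then $\Psi(c)$ up to logarithmic factors. A single algorithm, which is not told $c$, attains all these rates.

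**Remark 2.** If rule (ii) always replaces rule (iii), the algorithm runs in polynomial time. The same proof then gives Theorem 1 with $\sqrt d\,\|\tilde\nu\|_2$ in place of $\|\tilde\nu\|_{(d)}$.

### 4.1 Proof Outline

Lemma 2 shows that $v_i$ is optimistic and that $\bar\nu$ tracks the arm's noise level. Lemma 3 shows that a short repair sequence predicts the arm's mean in every round, whether or not the arm is pulled. Lemma 4 shows that the weights compete with this sequence.

As a result, an arm pulled $n$ times has local regret of order $\nu_i\psi(n)$, where
$$\psi(n)=\min\{\sqrt d\,(Tn)^{1/4},\ d\sqrt n\}.$$
Maximizing the sum over all allocations of the $T$ pulls produces $\|\cdot\|_{(d)}$. Arms of large variance are priced out early, which produces the truncation.

For the lower bound, the adversary points one arm's context along its true parameter, and the other contexts along samples from their posteriors. The contexts then give no clue to the good arm.

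### 4.2 Formal Proof of Theorem 1

**Lemma 1.** Let $A\succ0$, $s=\|x\|_{A^{-1}}$ and $e=x^\top A^{-1}z$. For every real $\zeta$,
$$\|z-\zeta x\|^2_{(A+xx^\top)^{-1}}-\|z\|^2_{A^{-1}}=\frac{\zeta^2s^2-2e\zeta-e^2}{1+s^2}.$$
Along at most $n$ such updates with $\|x\|\le1$, starting from $A=\lambda I$, we have $\sum\ln(1+s^2)\le d\ln(1+n/\lambda)$.

*Proof.* By the Sherman–Morrison formula, the left side equals $-2e\zeta+\zeta^2s^2-(e-\zeta s^2)^2/(1+s^2)$, which simplifies as claimed. Each update multiplies $\det A$ by $1+s^2$, and the final eigenvalues are at most $\lambda+n$. ∎

**Lemma 2.** Fix an arm $i$ and an epoch $n$. Except with probability $e^{-L}$, if the epoch starts then
$$\nu_i^2\le\bar\nu^2\le3\nu_i^2+4\varepsilon_n',\qquad0\le\sigma_i^2-v_i\le2(\varepsilon_n\bar\nu^2+\varepsilon_n').\tag{3}$$

*Proof.* Condition on the past at the start of a block, and stop all sums at time $T$ if the block is not completed. Let $\hat\theta$ be the minimizer in (2), and put $A=I+\sum xx^\top$ and $\Phi=\|\mu_i-\hat\theta\|_A^2$. Expanding the quadratic about $\hat\theta$ shows that (2) equals
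$$\frac1{n'}\Big(\sum\eta^2+\|\mu_i\|^2-\Phi\Big).$$

Lemma 1, with $z=A(\mu_i-\hat\theta)$ and $\zeta=\eta$, gives
$$\mathbb E\Phi\le1+\sigma_i^2\,\mathbb E\sum\frac{s^2}{1+s^2}\le1+\sigma_i^2dL.$$
Also, $\mathbb E(\sum(\eta^2-\sigma_i^2))^2\le n'\chi^2\nu_i^4$. Apply Markov's inequality to both quantities at level $1/16$. With conditional probability at most $1/8$, the block is completed and its error exceeds
$$\frac{4\chi\nu_i^2}{\sqrt{n'}}+\frac{16(1+\sigma_i^2dL)}{n'}\le\varepsilon_n\nu_i^2+\varepsilon_n'.$$

The probability that at least half of the blocks fail in this way is at most $2^{3L}8^{-3L/2}\le e^{-L}$. Otherwise $|\hat\sigma^2-\sigma_i^2|\le\varepsilon_n\nu_i^2+\varepsilon_n'$, and (3) follows from $\varepsilon_n\le1/12$. ∎

In Lemmas 3–5 we fix an arm and an epoch, condition on the past at its start, and assume $\bar\nu\ge\nu_i$. Since $\bar\nu^2\ge1/n$ and $\bar s\le1$, Lemma 1 applied to the vectors $\alpha x$ gives
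$$\sum_{\text{pulls}}\bar s^2\le2d\ln(1+T^2)\le4dL.\tag{4}$$

Call a round *regular* if $|m-x^\top A^{-1}b|\le\beta\bar\nu s$ holds in it and in all earlier rounds of the epoch. This property is $\mathcal F_{t-1}$-measurable.

For $\kappa\ge1$, define the *ideal sequence* $\omega_\kappa$ recursively. In a round $t$ of the epoch, $\omega_\kappa(t)$ is the integer of least modulus for which
$$|m-x^\top\theta^{\omega_\kappa,\kappa}(t)|\le\kappa\bar\nu s.\tag{5}$$
It exists because a unit change of $\omega(t)$ moves the prediction by $\kappa\bar\nu s$. Outside the epoch, $\omega_\kappa$ is zero.

**Lemma 3.** With probability at least $1-2e^{-L}$, all rounds of the epoch are regular, and $\omega_{\kappa_n}\in\Omega$ if $\kappa_n<\sqrt d$.

*Proof.* Fix $\kappa\ge1$, write $\theta$ for the ideal estimate, and let $\Phi=\|\mu-\theta\|_A^2/\bar\nu^2$. Initially $\Phi\le1$.

*Repairs.* Let $e_0$ be the prediction error just before a repair $j=\omega_\kappa(t)\ne0$. Then $j$ has the sign of $e_0$, and $|j|\kappa\bar\nu s\le|e_0|$. So $\Phi$ changes by
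$$-\frac{2j\kappa e_0}{\bar\nu s}+j^2\kappa^2\le-\kappa^2|j|.$$

*Observations.* Consider a pull in a regular round. Put
$$e=\alpha x^\top(\mu-\theta)/\bar\nu,\qquad\zeta=\alpha(\bar r-m)/\bar\nu,\qquad\eta'=\alpha\eta/\bar\nu.$$
By (5), $|e|\le\kappa\bar s$. By regularity, $\alpha|m-\hat m|/\bar\nu\le\beta\bar s\le1\le1/\bar s$. Hence $\zeta$ lies between $0$ and $\eta'$, equals $\eta'$ when $|\eta'|\le1/\bar s$, and satisfies $|\zeta|\le3/\bar s$.

Given $\mathcal F_{t-1}$ and the pull, $\mathbb E\eta'=0$ and $\mathbb E\eta'^2\le1$. Therefore
$$\mathbb E\zeta^2\le1,\qquad|\mathbb E\zeta|\le\mathbb E\big[|\eta'|\mathbf 1\{|\eta'|>1/\bar s\}\big]\le\bar s.$$
By Lemma 1, $\Phi$ changes by $X=Y-e^2/(1+\bar s^2)$, where $Y=(\zeta^2\bar s^2-2e\zeta)/(1+\bar s^2)$. We have
$$|Y|\le15\kappa,\qquad\mathbb EY\le\frac{\bar s^2+2|e|\bar s}{1+\bar s^2},\qquad\mathbb EY^2\le\frac{18\bar s^2+8e^2}{1+\bar s^2}.$$
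Take $\lambda=1/(15\kappa)$. Using $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\ln\mathbb E\exp(\lambda X)\le\lambda\,\frac{\frac{11}5\bar s^2+2|e|\bar s-\frac7{15}e^2}{1+\bar s^2}\le5\lambda\bar s^2.$$

Thus $\exp(\lambda\sum(X-5\bar s^2))$, with the sum over regular pulls, is a supermartingale. By Markov's inequality, (4) and $\Phi\ge0$, with probability at least $1-e^{-L}$,
$$\kappa^2\sum_t|\omega_\kappa(t)|\le21dL+15\kappa L.\tag{6}$$
This sum includes all regular rounds and the first irregular round, if there is one.

For $\kappa=\beta$, the right side of (6) is less than $\beta^2$, so the sum is zero. A first irregular round would force a repair, so there is none. For $\kappa=\kappa_n<\sqrt d$, the right side is at most $36dL$, so $\|\omega_{\kappa_n}\|_1\le M$. ∎

Let $\mathcal S$ be the set of regular rounds in which step 4 is executed. For $t\in\mathcal S$, put
$$g=\frac{m-u_i+2\kappa_n\bar\nu s}{5\bar\nu}.$$

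**Lemma 4.** If $\kappa_n<\sqrt d$, then with probability at least $1-3e^{-L}$, every $\omega\in\Omega$ satisfies
$$\sum_{t\in\mathcal S}(z_\omega-I_t)g\le8\sqrt{MLT}+10ML.$$

*Proof.* For $t\in\mathcal S$, both $m$ and $u_i$ lie within $\bar\nu$ of $\hat m$, by regularity and Proposition 1(a). Also $\kappa_ns\le1$. So $|g|\le4/5$, and given a pull, $y$ has mean $g$ and second moment at most $1$.

Put $Z=hI_ty/p$. Given $\mathcal F_{t-1}$,
$$\mathbb EZ=hg,\qquad\mathbb EZ^2\le h^2/p,\qquad\mathbb E|Z|\le h\le\tfrac12.$$
The function $\varphi$ satisfies $1/\varphi(z)=\varphi(-z)$ and $\varphi(z)\le\min\{1+z+z^2/2,\ 1+2|z|\}$. Since $1-hg\ge1/2$,
$$\mathbb E\frac1W\le\frac{1-hg+h^2/(2p)}{1+h^2/p}\le1-hg,\qquad\mathbb E[pW]=(p+h^2)\,\mathbb E\varphi(Z)\le p+hpg+\tfrac52h^2.$$
By convexity, $\mathbb E[1/(1-z_\omega+z_\omega W)]\le\exp(-hz_\omega g)$. The total weight is multiplied by $1-p+pW$, whose mean is at most $\exp(hpg+\frac52h^2)$. Hoeffding's lemma gives $\mathbb E\exp(h(p-I_t)g)\le\exp(h^2/8)$.

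Apply Markov's inequality to the resulting supermartingales, with a union bound over $\Omega$ for the first. Each of the following statements about the final weights fails with probability at most $e^{-L}$:
$$\begin{aligned}
\ln w_\omega&\ge h\sum_{\mathcal S}z_\omega g-\ln|\Omega|-L\quad\text{for all }\omega,\\
\ln\sum_\omega w_\omega&\le\ln|\Omega|+h\sum_{\mathcal S}pg+\tfrac52h^2T+L,\\
h\sum_{\mathcal S}(p-I_t)g&\le h^2T/8+L.
\end{aligned}$$
Together they give $\sum_{\mathcal S}(z_\omega-I_t)g\le5ML/h+3hT$. Substituting $h$ completes the proof. ∎

**Lemma 5.** With probability at least $1-5e^{-L}$,
$$\sum_{t\in\text{epoch}}\ell_i(t)\le CL^{3/2}\bar\nu\,\psi(n)+C(1+\bar\nu)d^2L^3.$$

*Proof.* Work on the events of Lemmas 3 and 4. By (4), at most $4\beta^2dL=1600d^2L^3$ pulls use rule (i). By Proposition 1(b), each costs at most $2$, and the other rounds under rule (i) cost nothing. Over the remaining pulls $s=\bar s$, so $\sum s\le2\sqrt{ndL}$.

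Under rule (ii), the bid lies in $[m,m+2\beta\bar\nu s]$. These rounds cost at most $80L^{3/2}\bar\nu d\sqrt n$, and in this case $\psi(n)=d\sqrt n$.

Under rule (iii), the projection interval contains $m$. By (5), the ideal sequence therefore bids in $[m,m+2\kappa_n\bar\nu s]$. If $p=0$, this bid is below $u_i$, so $\ell_i(t)=0$.

If $p>0$, let $z^*$ be the ideal sequence's demand. When $m>u_i$ we have $z^*=1$, and whenever $z^*>0$ we have $g\ge0$. Hence $(m-u_i)_+\le5\bar\nu z^*g$, and
$$\ell_i(t)\le5\bar\nu(z^*-I_t)g+2\kappa_n\bar\nu sI_t.$$
By Lemma 4, these rounds cost at most
$$C\bar\nu\Big(\frac{L\sqrt{dT}}{\kappa_n}+dL^2+\kappa_n\sqrt{ndL}\Big).$$
In this case $\sqrt{dT}/\kappa_n=\kappa_n\sqrt{nd}=\psi(n)$. ∎

*Proof of Theorem 1.* There are at most $KT$ pairs of an arm and an epoch. So the conclusions of Lemmas 2 and 5 hold for all of them with probability at least $1-6KTe^{-L}\ge1-\delta$. On this event Proposition 1(c) applies in every round. The warm-up of arm $i$ contributes at most $n_0(2+\rho\sigma_i^2)$.

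Proposition 1(a), applied to an arm of least variance, gives $u\ge-1-\rho\sigma_{\min}^2$. If an epoch of arm $i$ has $\rho(v_i-\sigma_{\min}^2)>2$, then $u_i>1$ throughout it. The arm is not pulled, and its local regret is zero.

In every other epoch, (3) gives
$$\nu_i^2\le\nu_{\min}^2+2/\rho+\nu_i^2/2+3\varepsilon_n'.$$
Thus $\nu_i^2\le4\tilde\nu_i^2+6\varepsilon_n'$, which is also trivially true for $\rho=0$. Consequently
$$\bar\nu^2\le12\tilde\nu_i^2+22\varepsilon_n'.$$
The variance errors in this epoch cost at most $2\rho n(\varepsilon_n\bar\nu^2+\varepsilon_n')$. Add the bound of Lemma 5, and use $\sqrt{\varepsilon_n'}\,\psi(n)\le7d\sqrt L$. The epoch contributes at most
$$C\Big[L^{3/2}\tilde\nu_i\psi(n)+\chi\rho\tilde\nu_i^2\sqrt{Ln}+L^3d(d+\rho)(1+\nu_i^2)\Big].$$

Let $N_i=N_i(T+1)$. Arm $i$ has at most $2L$ epochs, all with $n\le N_i$. Since $\psi(n/2)\le2^{-1/4}\psi(n)$, the first two terms sum geometrically over epochs. Finally, $\sum_iN_i=T$ gives
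$$\sum_i\tilde\nu_i\psi(N_i)\le\sqrt{dT}\,\|\tilde\nu\|_{(d)},\qquad\sum_i\tilde\nu_i^2\sqrt{N_i}\le\sqrt T\,\|\tilde\nu\|_4^2.\qquad∎$$

### 4.3 Formal Proof of Theorem 2

The notation of this subsection is independent of Section 3. Order the arms so that $\tilde c_1\ge\dots\ge\tilde c_K$. Fix $k$ with $\tilde c_k>0$, and put $\tau=\tilde c_k/2$.

**Outside arms.** For any $\tau_0\le\tau$, any arm can be given the known mean-variance $-\rho\tau_0^2$. Give it symmetric two-point noise of variance $\sigma_0^2=\min\{\tau_0^2,c_{\min}^2/4\}$ and the constant mean $-\rho(\tau_0^2-\sigma_0^2)$. By the definition of $\tilde c_k$, this mean lies in $[-1/4,0]$, so a constant context realizes it. We call this an *outside arm of level $\tau_0^2$*.

**Rewards of fixed variance.** For $|m|\le1/4$, define a law on $\{-1,0,1\}$ by
$$P_m(\pm1)=\tfrac12(\tfrac12\pm m)^2,\qquad P_m(0)=\tfrac34-m^2.$$
It has mean $m$, variance $1/4$ and kurtosis at most $25/4$. Each of its probabilities is at least $1/32$, and is $1$-Lipschitz and log-concave in $m$. Bounding relative entropy by chi-square divergence gives
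$$\mathrm{KL}(P_m\|P_{m'})\le96(m-m')^2.\tag{7}$$

Suppose $w\sqrt b\le1/4$. Call a density on $[-w,w]^b$ *admissible* if it is proportional to $\exp(-\|\theta\|^2/2w^2)$ times a log-concave function. By Brascamp and Lieb (1976, Theorem 5.1), such a density satisfies $\mathrm{Var}(x^\top\theta)\le w^2\|x\|^2$ for all $x$.

**Lemma 6.** Let $\theta$ have an admissible density, let $\|x\|\le1$, and observe $Y\sim P_{x^\top\theta}$. The posterior is admissible. The change in the posterior mean has expectation zero and expected squared norm at most $100w^4$.

*Proof.* The likelihood $f_y(\theta)=P_{x^\top\theta}(y)$ is log-concave, and posterior means form a martingale. On $\{Y=y\}$ the change is $\mathrm{Cov}(\theta,f_y)/\mathbb Ef_y$. By Cauchy–Schwarz and the Lipschitz property,
$$\|\mathrm{Cov}(\theta,f_y)\|\le w\sqrt{\mathrm{Var}f_y}\le w^2.$$
So the expected squared norm is at most $\sum_yw^4/\mathbb Ef_y\le96w^4$. ∎

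**Lemma 7.** Every policy has $\mathbb E\mathcal R(T)\ge\tilde c_k\sqrt{dT}\min\{k^{3/4},\sqrt{dk}\}/C$ on some instance in $\mathcal P(c)$.

*Proof.* We average over random parameters, so we may assume that the policy is deterministic. Set $\gamma=2^{-15}$ and
$$b=\lfloor\min\{d,\sqrt k\}\rfloor,\quad B=\lfloor d/b\rfloor,\quad J=\lceil k/4\rceil,\quad n=\Big\lfloor\frac T{BJ}\Big\rfloor,\quad w=\gamma\sqrt{\frac{dk}T},\quad G=w\sqrt b.$$
Since $bB\ge d/2$ and $BJ\le T$,
$$BJn\ge T/2,\qquad nw^2\le8\gamma^2b,\qquad nG^2\le8\gamma^2k.\tag{8}$$

For $i\le k$, let $\mu_i=2\tau\theta_i$. All coordinates of the $\theta_i$ are independent, with density proportional to $\exp(-y^2/2w^2)$ on $[-w,w]$. The reward of arm $i$ is $2\tau Y$ with $Y\sim P_{x_i^\top\theta_i}$, so its variance is $\tau^2$. The condition on $T$ gives $\|\theta_i\|\le\gamma$ and $\|\mu_i\|\le1$. All other arms are outside arms of level $\tau^2$.

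Add $\rho\tau^2$ to all mean-variances and divide by $2\tau$. Arm $i\le k$ then has value $x_i^\top\theta_i$, and outside arms have value $0$. The absolute value of a coordinate $\theta_{il}$ has density at most $2/w$, so
$$\mathbb E(\xi-|\theta_{il}|)_+\le\xi^2/w\qquad(\xi>0).\tag{9}$$

The adversary uses $B$ disjoint blocks of $b$ coordinates in turn, each for $J$ phases of $n$ rounds. Contexts of the arms $i\le k$ vanish off the current block, and vanish entirely in any leftover rounds. Earlier blocks reveal nothing about the current one, and from now on $\theta_i$ denotes the current block. We show that every phase has expected normalized regret at least $nG/50$.

*The case $k=1$.* Here $b=J=1$, and the context is the current coordinate vector. An outside arm exists. By (9) with $\xi=w/2$, the best value has mean $\mathbb E(\theta_1)_+\ge w/8$. The chosen value has mean at most the expected absolute posterior mean. By Lemma 6 and (8), this is at most $10\sqrt n\,w^2\le29\gamma w$. The claim follows.

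*The adversary for $k\ge2$.* In each phase one arm is *planted*, and no arm is planted twice in a block. At the start of a phase, each unplanted arm $i\le k$ has a posterior $\pi_i$ with mean $\bar\theta_i$. Let $\mathcal C$ consist of the $q=\lfloor k/2\rfloor+1$ unplanted arms with the smallest $\|\bar\theta_i\|$.

Draw the planted arm $I$ uniformly from $\mathcal C$ and put $z_I=\theta_I$. For the other $i\in\mathcal C$, draw $z_i\sim\pi_i$ independently. Throughout the phase, use $x_i=\mathrm{sign}(z_i)/\sqrt b$ for $i\in\mathcal C$, and $x_i=0$ for the remaining $i\le k$.

For the analysis, enlarge the history by $I$ and $z$. The parameters of unplanted arms remain conditionally independent, and each $\pi_i$ is the prior times that arm's reward likelihoods. Indeed, revealing $(I,z)$ discloses only $\theta_I$ and independent randomness, actions are functions of the observed past, and each reward involves one arm. In particular, every $\pi_i$ is admissible.

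*Posterior means are small.* Let $S=\sum_{\text{unplanted}}\|\bar\theta_i\|^2$. It starts at zero and does not increase when an arm is planted. By Lemma 6, it increases by at most $100w^4$ per round in expectation. So $\mathbb ES\le25knw^4$ at the start of every phase.

At least $k-J-q+2\ge k/4$ unplanted arms have $\|\bar\theta_i\|$ at least as large as every member of $\mathcal C$. Hence
$$\mathbb E\max_{i\in\mathcal C}\|\bar\theta_i\|\le\sqrt{4\,\mathbb ES/k}\le10\sqrt n\,w^2.\tag{10}$$

*The planted arm stays hidden.* Given the earlier phases, $z$ has law $\prod_{i\in\mathcal C}\pi_i$ whatever the value of $I$. Condition on the earlier phases and on $z$. Then $I$ is still uniform on $\mathcal C$.

Put $\theta_i'=\theta_i$ for $i\in\mathcal C\setminus\{I\}$, and draw $\theta_I'$ afresh from $\pi_I$. Then $\theta'\sim\prod_{i\in\mathcal C}\pi_i$ independently of $I$. Let $m_i=x_i^\top\theta_i'\in[-G,G]$ for $i\in\mathcal C$, and $m_i=0$ otherwise. Let $H_i=\|z_i\|_1/\sqrt b\in[0,G]$. The planted arm has value $H_I$, and every other arm $i$ has value $m_i$.

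Let $\mathbb Q_i$ be the law of $\theta'$ and the phase's observations given $I=i$. Let $\mathbb Q_0$ be their law when every arm $j$ has value $m_j$. By (7) and the chain rule, $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)$ is at most $384G^2$ times the $\mathbb Q_0$-expected number of pulls of $i$ in the phase. Pinsker's inequality and (8) give
$$\frac1q\sum_{i\in\mathcal C}\mathrm{TV}(\mathbb Q_0,\mathbb Q_i)\le\sqrt{192nG^2/q}\le57\gamma.$$

Given $I=i$, the regret of the phase is at least
$$F_i=\sum_t(H_i-m_{a(t)})\mathbf 1\{a(t)\ne i\}\in[-nG,2nG].$$
Replacing $\mathbb Q_i$ by $\mathbb Q_0$ therefore changes the average expectation of the $F_i$ by at most $171\gamma nG$.

*Regret under $\mathbb Q_0$.* We have
$$\frac1q\sum_{i\in\mathcal C}F_i=\sum_t\Big[\frac1q\sum_{i\in\mathcal C\setminus\{a(t)\}}H_i-\frac{q-1}q\,m_{a(t)}\Big].$$
With $\xi=w/6$,
$$\sum_{i\in\mathcal C\setminus\{a(t)\}}H_i\ge(q-1)\sqrt b\,\xi-\frac1{\sqrt b}\sum_{i\in\mathcal C}\sum_l(\xi-|z_{il}|)_+.$$
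Given the earlier phases, $z_i$ has the law of $\theta_i$. By (9) and $q-1\ge k/3$, the right side has unconditional mean at least $kG/36\ge qG/36$.

Under $\mathbb Q_0$, Lemma 6 bounds the total expected squared movement of the posterior means of $\theta'$ during the phase by $100nw^4$. Conditioning on the observations before round $t$ gives
$$\mathbb E_{\mathbb Q_0}m_{a(t)}\le\max_{i\in\mathcal C}\|\bar\theta_i\|+10\sqrt n\,w^2.$$
By (8) and (10), the right side has mean at most $57\gamma G$. The expected regret of the phase is thus at least $nG(1/36-228\gamma)\ge nG/50$.

Summing over phases and restoring the scale gives expected regret at least $\tilde c_kTG/100$. Some fixed parameter attains this average, and $b\ge\min\{d,\sqrt k\}/2$. ∎

**Lemma 8.** Every policy has $\mathbb E\mathcal R(T)\ge\rho\,\tilde c_k^2\sqrt{kT}/C$ on some instance in $\mathcal P(c)$.

*Proof.* Let $k'=\min\{k,K-1\}\ge k/2$, $\varepsilon=\frac12\sqrt{k'/T}$ and $G=\rho\tau^2\varepsilon$. In instance $0$, each arm $i\le k'$ pays $\pm\sqrt2\,\tau$ with probability $1/4$ each, and $0$ otherwise. The other arms are outside arms of level $\tau^2(1-\varepsilon/2)$. Instance $i$ lowers the two probabilities of arm $i$ to $(1-\varepsilon)/4$. All kurtoses are at most $4$.

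If the first $k'$ arms receive at least $T/2$ expected pulls in instance $0$, the regret there is at least $GT/4$.

Otherwise some $i\le k'$ receives at most $T/(2k')$ expected pulls. Each pull contributes relative entropy $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$. By Pinsker's inequality, instances $0$ and $i$ are within total variation distance $1/4$. In instance $i$, arm $i$ thus has at most $3T/4$ expected pulls, and it beats every other arm by at least $G/2$. The regret is at least $GT/8$. ∎

*Proof of Theorem 2.* Let $f(y)=\min\{y^{1/4},\sqrt{dy}\}$, and put
$$U=\max_k\tilde c_k\,kf(1/k),\qquad V=\max_k\tilde c_k^2\sqrt k.$$
Lemmas 7 and 8 give the lower bound $\max\{\sqrt{dT}\,U,\ \rho\sqrt T\,V\}/C$.

Since $f$ is increasing and concave with $f(0)=0$, we have $f(y)\le f(1/k)(1+ky)$. For every probability vector $q$,
$$\sum_k\tilde c_kf(q_k)\le U\sum_k(1/k+q_k)\le(2+\ln K)U.$$
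Also $\sum_k\tilde c_k^4\le(1+\ln K)V^2$. These two inequalities prove the theorem. ∎

## 5 Application to Portfolio Selection

We evaluate the optimal rate analytically for four markets, and report no simulations. Logarithmic factors are omitted, and horizons are as in Remark 1.

| Volatility caps | Range | Optimal regret |
|---|---|---|
| $c_i=1$ | $\rho\ge0$ | $\min\{K^{1/4},\sqrt d\}\sqrt{dKT}+\rho\sqrt{KT}$ |
| $c_i=i^{-3/4}$ | $\rho\le1$ | $\sqrt{dT}$ |
| $c_i=i^{-1/2}$ | $\rho\le1$, $K\le d^2$ | $K^{1/4}\sqrt{dT}$ |
| $c_1=0$, other $c_i=1$ | $\rho\ge1$ | $\min\{K^{1/4},\sqrt d\}\sqrt{dKT/\rho}+\sqrt{KT}$ |

- **Equal caps.** The first row is also the minimax rate under the assumptions behind (1), with their sub-Gaussian constant fixed at, say, $2$. The instances of Theorem 2 satisfy those assumptions. Bound (1) beats the trivial bound only when $T\gtrsim d^3K$, and in that range the last term of Theorem 1 is absorbed.
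- **Fast decay.** The second row improves on $K^{3/4}\sqrt{dT}$ by a factor $K^{3/4}$. It improves on $d\sqrt T\|c\|_2$ by a factor $\sqrt d$.
- **Slow decay.** In the third row the total variance is only $O(\ln K)$. So no algorithm achieves $\tilde O(\sqrt{dT\sum_i\sigma_i^2})$ against adaptive contexts.
- **A cash account.** In the last row the optimal rate decreases with $\rho$, and it loses its dependence on $d$ once $\rho\ge d^2$. Bound (1) grows linearly in $\rho$ on the same instances.

## 6 Conclusion

We have determined the long-horizon minimax regret of the mean-variance disjoint model, up to logarithmic factors, for every profile of variance caps and every nonnegative risk tolerance. The clearing price splits the regret into one-armed problems, each solved at its own noise scale. We have not optimized the logarithmic factors or the additive term. We also do not give a polynomial-time algorithm that attains the rate for every profile.

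## Appendix A Proof of Proposition 1

(a) Let $y$ be the lowest bid of arm $i$. At $u'=y-\rho v_i$, that arm alone contributes mass one, so $u_i\ge y$. The second claim holds because $\vartheta>0$.

(b) By (a), $u_i\ge y\ge m_i(t)$, so the positive part in $\ell_i(t)$ vanishes. The arm can be pulled only if $u_i=y$.

(c) Let $j$ be an optimal arm and let $a=a(t)$. Since $v_j\le\sigma_j^2$ and $u_j-u_a=\rho(v_j-v_a)$,
$$\Delta(t)\le(m_j(t)-u_j)-(m_a(t)-u_a)+\rho(\sigma_a^2-v_a).$$
Finally, $m_j(t)-u_j\le\sum_i(m_i(t)-u_i)_+$. ∎
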